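# Minimax Rates for Decision-Focused Learning with Central Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly a best-in-class policy can be learned in the predict-then-optimize model of Gupta and Huang. For an arbitrary feasible region and a possibly misspecified class with Rademacher complexity $\mathfrak R^n$, they bound the excess regret of their backward-difference loss by $O(\sqrt{\mathfrak R^n}+n^{-1/2})$. Under the same assumptions, we show that the central-difference loss achieves $O((\mathfrak R^n)^{2/3})$ and that no learner does better. In contrast, both the backward loss, however it is tuned, and the decision loss itself can incur $\Omega(\sqrt{\mathfrak R^n})$. For classes with the usual norm-based complexity bounds, we improve the rate from $n^{-1/4}$ to $\tilde O(n^{-2/5})$, which is optimal up to logarithms. For VC classes of finite mean diameter, we obtain a sharp $n^{-1/2}$ bound that does not depend on the number of extreme points. The main tool is a dimension-free stability estimate for linear optimization with random costs.

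## 1 Introduction

Consider a decision maker who sees a context $X$, picks $z$ from a known set $\mathcal Z\subseteq\mathbb R^d$, and pays $Y^\top z$. The law of $(X,Y)$ is accessible only through $n$ i.i.d. samples. A predictor $f$ from a class $\mathcal F$ induces the plug-in decision $\hat\pi(f(X))$, where
$$\hat\pi(t)\in\arg\min_{z\in\mathcal Z}t^\top z .$$
With the decision loss $\ell(t,y)=y^\top\hat\pi(t)$, the quality of $f$ is measured by
$$\mathrm{ERegret}(f)=\mathbb E[\ell(f(X),Y)]-\inf_{f'\in\mathcal F}\mathbb E[\ell(f'(X),Y)].$$
The class need not contain $\mathbb E[Y\mid X]$.

Because $\ell$ is typically discontinuous, it is hard to train on. Gupta and Huang [1] express $\ell$ as a directional derivative and replace that derivative by a finite difference. The resulting *perturbation gradient* (PG) losses are Lipschitz and cost two oracle calls to evaluate. Their main result [1, Theorem 3.8] bounds the excess regret of the backward version (PGB). They leave open which differencing scheme is best.

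We answer this question in the minimax sense: the central version (PGC) is rate-optimal among all learning rules. The table suppresses the boundedness and smoothness constants. Here $\nu$ is the VC-linear-subgraph dimension, $D$ is the mean diameter of $\mathcal F$, and $\mathcal Z_\angle$ is the set of extreme points.

| Class | Bound from [1] | PGC, any $\mathcal Z$ | Lower bound, any learner |
|---|---|---|---|
| Arbitrary | $\sqrt{\mathfrak R^n}+n^{-1/2}$ | $(\mathfrak R^n)^{2/3}$ | $(\mathfrak R^n)^{2/3}$ |
| Root-$m$ complexity (Assumption 3.6) | $n^{-1/4}$ | $n^{-2/5}\log^{8/5}n$ | $n^{-2/5}$ |
| VC (Assumption 3.7) | $\sqrt{\nu\log\lvert\mathcal Z_\angle\rvert/n}$, polyhedral $\mathcal Z$ | $\sqrt{\nu\log(e+D)/n}$ | $\sqrt{\nu\log(e+D)/n}$ |

The first row uses exactly the assumptions of [1]. The third row requires $D<\infty$, which the polyhedral bound of [1] does not, so that bound can still be preferable when there are few vertices. As in [1], the guarantees are statistical and concern minimizers of a non-convex empirical loss.

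### 1.1 Contributions

- We prove the three upper bounds above (Theorem 3.9). None depends explicitly on $d$ or on the geometry of $\mathcal Z$.
- We bound how far an adversarial change to a random cost vector can move the optimal solution (Lemma 3.3). This yields a localized uniform error bound for PG losses (Theorem 3.5).
- We prove the three lower bounds, even for learners that may output any policy (Theorem 4.1).
- We show that, in the generality of the first row, neither PGB nor the decision loss attains the optimal rate (Theorem 4.2).

### 1.2 Related Work

Elmachtoub and Grigas [2] introduced the SPO+ surrogate, and Liu and Grigas [3] gave it an $n^{-1/4}$ guarantee in well-specified models. El Balghiti et al. [4] and Hu et al. [5] prove root-$n$ generalization bounds for the decision loss without density assumptions. These bounds depend on the number of extreme points or, for linear classes and general convex $\mathcal Z$, explicitly on $d$.

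Several later papers treat misspecification. Bennouna et al. [6] construct a different consistent surrogate. Aubin-Frankowski et al. [7] study policies randomly perturbed at scale $\lambda$; their bias $O(\lambda)$ and estimation error $O(1/(\lambda\sqrt n))$ balance at $n^{-1/4}$. Tan et al. [8] obtain root-$n$ rates for a regularized policy, with constants that diverge as the regularization vanishes. For polytopes, Ziliaskopoulos et al. [9] compute the local curvature of regret, and Friedlander [10] studies stability radii under random costs. We know of no earlier improvement of the general bound in [1], nor of minimax lower bounds under its assumptions.

The work closest to ours is [1] itself. Its Section 4.1 remarks, without proof, that central differences should have second-order error. Lemma 3.2 confirms this with no additional smoothness, and our first upper bound then follows from their contraction argument. The other two upper bounds and the lower bounds need different arguments.

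We borrow several ideas. Horowitz [11] showed that symmetric smoothing accelerates maximum score estimation. Abernethy et al. [12] control stability through the Hessian of a Gaussian smoothing. Srebro et al. [13] localize by passing from worst-case Rademacher complexity to sup-norm covers of scalar classes. Our vector-valued version adapts the minimax-and-majority compression argument of [14, 15]. We also use offset symmetrization [16], Dudley's random extraction argument [17], and Assouad hypercubes in the style of [18].

### 1.3 Notation and Preliminaries

The symbol $\lesssim$ hides universal constants, $\|\cdot\|$ is the Euclidean norm, and $[m]=\{1,\dots,m\}$. We write $P$ and $P_n$ for population and sample averages, and take $n\ge2$. With independent $\boldsymbol\sigma_i$ uniform on $\{\pm1\}^d$, let
$$\hat{\mathfrak R}(\mathcal F;x_{1:m})=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\boldsymbol\sigma_i^\top f(x_i),\qquad \mathfrak R^n(\mathcal F)=\mathbb E\,\hat{\mathfrak R}(\mathcal F;X_{1:n}).$$
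As usual, suprema and covering numbers are assumed measurable.

**Assumption 1.1 (Boundedness).** The set $\mathcal Z$ is compact and lies in the ball of radius $B$ about the origin, and $\|Y\|\le1$ almost surely.

## 2 PG Losses and Solution Instability

Let $V(t)=\min_{z\in\mathcal Z}t^\top z$, a concave, $B$-Lipschitz function. For $h>0$, the PGB and PGC losses of [1] are
$$\hat\ell^b_h(t,y)=\frac{V(t)-V(t-hy)}h,\qquad \hat\ell^c_h(t,y)=\frac{V(t+hy)-V(t-hy)}{2h}.$$
Since $y^\top\hat\pi(t+\lambda y)$ is a supergradient of $\lambda\mapsto V(t+\lambda y)$, both are averages of the decision loss:
$$\hat\ell^b_h(t,y)=\int_{-1}^0\ell(t+uhy,y)\,du,\qquad \hat\ell^c_h(t,y)=\frac12\int_{-1}^1\ell(t+uhy,y)\,du. \tag{1}$$

### 2.1 Local Properties of PG Losses

The losses have slope of order $1/h$ only where the optimal solution changes quickly. The next definition measures this.

**Definition 2.1 (Instability).** For $r>0$, let $\omega_r(t)$ be the diameter of $\bigcup_{\|u\|\le r}\arg\min_{z\in\mathcal Z}(t+u)^\top z$.

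Note that $\omega_r\le2B$ and $\omega_r(t')\le\omega_{r+\|t-t'\|}(t)$.

**Lemma 2.2 (Local Lipschitz Property).** Suppose Assumption 1.1 holds, $\|y\|\le1$, and $\phi\in\{\hat\ell^b_h,\hat\ell^c_h\}$. If $t'$ and $t''$ are within distance $r$ of $t$, then
$$|\phi(t',y)-\phi(t'',y)|\le\min\{1,\|t'-t''\|/h\}\,\omega_{h+r}(t).$$
Moreover $|\phi|\le B$, the loss $\hat\ell^b_h$ is $2B/h$-Lipschitz in $t$, and $\hat\ell^c_h$ is $B/h$-Lipschitz in $t$.

The global statements appear in [1]. All proofs are in Appendix B.

## 3 Performance Guarantees

**Key Intuition.** The analysis in [1] balances a bias of order $h$ against a sampling error $\mathfrak R^n/h$. We reduce both terms.

Along any line parallel to $y$, the decision loss is monotone, so it is a mixture of step functions. Symmetric averaging changes each step by an odd function, which leaves a bias of order $h^2$.

Next, a PG loss is steep only where $\omega_h$ is large, and $\omega_h$ has mean $O(h)$. The root-mean-square slope is therefore of order $h^{-1/2}$. For suitable classes the tradeoff becomes $h^2+(nh)^{-1/2}$, whose minimum is of order $n^{-2/5}$.

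### 3.1 Expected Approximation Error

We keep the distributional assumption of [1].

**Assumption 3.1 (Log-Lipschitz Conditional Density).** For each $f\in\mathcal F$, almost surely, $f(X)$ given $Y$ has a density $g$ on $\mathbb R^d$ whose logarithm is $L$-Lipschitz.

**Lemma 3.2 (Expected Approximation Error).** Under Assumptions 1.1 and 3.1, for all $f\in\mathcal F$ and $h>0$,
$$\big|\mathbb E[(\hat\ell^c_h-\ell)(f(X),Y)]\big|\le\tfrac16BL^2h^2,\qquad \big|\mathbb E[(\hat\ell^b_h-\ell)(f(X),Y)]\big|\le\tfrac12BLh.$$

**Lemma 3.3 (Expected Instability).** Under Assumptions 1.1 and 3.1, for all $f\in\mathcal F$ and $r>0$,
$$\mathbb E[\omega_r(f(X))]\le13BLr.$$

The perturbation in $\omega_r$ may depend on $f(X)$, so a total variation bound for a fixed shift does not give Lemma 3.3. We instead compare the worst perturbation with a Gaussian one.

### 3.2 Uniform Error Bounds

Replace $\mathcal Z$, $\mathcal F$ and $h$ by $\mathcal Z/B$, $L\mathcal F$ and $Lh$. This divides the PG losses and the regret by $B$, and reduces the problem to $B=L=1$. Ties do not matter, because $\hat\pi(t)$ is unique for Lebesgue-almost every $t$. The results of this subsection use this normalization.

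**Definition 3.4 (Cover with Exceptions).** Fix $x_{1:2n}$ and $r\in(0,1]$. A vector $v\in(\mathbb R^d)^{2n}$ *$r$-approximates* $f$ if $\|f(x_i)-v_i\|\le r$ for all but at most $nr^2$ indices $i$. Let $N(r)$ be the least number of vectors needed to $r$-approximate every $f\in\mathcal F$. Let $H(r)=1+\mathbb E\log N(r)$, where the $2n$ points are i.i.d. copies of $X$.

The function $H$ is nonincreasing. We write $\phi_f(x,y)=\phi(f(x),y)$.

**Theorem 3.5 (Localized Uniform Error Bound).** Suppose Assumptions 1.1 and 3.1 hold with $B=L=1$. Let $h\in(0,1]$, $\phi\in\{\hat\ell^b_h,\hat\ell^c_h\}$, $r_k=2^{-k}$ and $s_k=\max\{r_k,h\}$. For every integer $M\ge1$,
$$\mathbb E\sup_{f\in\mathcal F}|(P_n-P)\phi_f|\lesssim\frac{r_M}h+\sum_{k=0}^M\frac{r_k}{s_k}\sqrt{\Big(s_k+\frac{H(s_k)}n\Big)\frac{H(r_k)}n}.$$

We apply the theorem to two kinds of classes.

**Assumption 3.6 (Root-$m$ Complexity).** There is a function $\kappa\ge0$ such that
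$$\hat{\mathfrak R}(\mathcal F;x_{1:m})\le m^{-1/2}\max_i\kappa(x_i)$$
for all $m$ and all $x_{1:m}$, repetitions allowed. The number $K\ge1/L$ satisfies $\mathbb E\max_{i\le n}\kappa(X_i)^2\le K^2$.

This is the standard route to the bound $\mathfrak R^n(\mathcal F)\le K/\sqrt n$. For example, let $\psi$ map into a Hilbert space, and suppose each $f\in\mathcal F$ has the form $f_0+W\psi$, where $W$ has Hilbert–Schmidt norm at most $W_0$. Then one can take $\kappa=W_0\sqrt d\,\|\psi\|$.

**Assumption 3.7 (Bounded VC Dimension and Diameter).** The sets $\{(x,\beta,t):\beta^\top f(x)\le t\}$, for $f\in\mathcal F$, have VC dimension at most an integer $\nu\ge1$. In addition, $\mathbb E\sup_{f,f'\in\mathcal F}\|f(X)-f'(X)\|\le D$.

**Lemma 3.8 (Dimension-Free Entropy Bounds).** Let $L=1$ and $r\in(0,1]$.

a) Under Assumption 3.6, $H(r)\lesssim K^2r^{-2}\log^2n$.

b) Under Assumption 3.7, $H(r)\lesssim\nu\log(e+D/r^3)$.

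### 3.3 Excess Regret Bounds

Let $\hat f^c_h$ and $\hat f^b_h$ minimize the empirical PGC and PGB losses over $\mathcal F$. We return to general $B$ and $L$.

**Theorem 3.9 (Excess Regret Bounds).** Suppose Assumptions 1.1 and 3.1 hold. Define $\varepsilon$ in any one of the following ways:

i) $\varepsilon=\rho^{2/3}$, for any positive $\rho\ge L\mathfrak R^n(\mathcal F)$;

ii) $\varepsilon=\big(LK\log^2n/\sqrt n\big)^{4/5}$, if Assumption 3.6 holds;

iii) $\varepsilon=\sqrt{\nu\log(e+LD)/n}$, if Assumption 3.7 holds.

Then, with $h=\sqrt\varepsilon/L$,
$$\mathbb E\big[\mathrm{ERegret}(\hat f^c_h)\big]\lesssim B\varepsilon .$$
For $0<\delta<\frac12$, we also have $\mathrm{ERegret}(\hat f^c_h)\lesssim B\varepsilon+B\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$.

For an approximate minimizer, the optimization error is added to these bounds. The proof also gives new guarantees for PGB with a suitable $h$: it attains $B(LK\log^2n/\sqrt n)^{2/3}$ in case ii) and $B\varepsilon$ in case iii).

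## 4 Lower Bounds

A *learner* maps the sample, possibly at random, to any policy from contexts to $\mathcal Z$. It may know $\mathcal Z$, $\mathcal F$ and the law of $X$. Its excess regret is its expected cost minus that of the best plug-in policy from $\mathcal F$.

**Theorem 4.1 (Minimax Lower Bounds).** Let $B,L>0$ and $n\ge16$. In each case below there are $\mathcal Z$, $\mathcal F$ and a finite family of distributions satisfying Assumptions 1.1 and 3.1 and the stated condition. On some member of the family, any given learner has expected excess regret at least a universal constant times:

i) $B\rho^{2/3}$, with $L\mathfrak R^n(\mathcal F)\le\rho$, for any given $\rho\in[2/n,1]$;

ii) $B(LK/\sqrt n)^{4/5}$, with Assumption 3.6, for any given $K$ such that $1\le LK\le\sqrt n$;

iii) $B\min\{1,\sqrt{\nu\log(e+LD)/n}\}$, with Assumption 3.7, for any given $\nu\ge1$ and $D\ge6/L$.

Part iii) shows that, for general $\mathcal Z$, the dependence on the diameter cannot be removed. Our last result shows that the choice of loss matters in Theorem 3.9 i). Set $\hat\ell^b_0=\ell$.

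**Theorem 4.2 (Suboptimality of PGB and the Decision Loss).** There is a universal $C$ with the following property. For all $B,L>0$ and $\rho\in[C/\sqrt n,1]$, some instance satisfies Assumptions 1.1 and 3.1 and $L\mathfrak R^n(\mathcal F)\le\rho$, and yet, with probability at least $1/2$,
$$\mathrm{ERegret}(\hat f^b_h)\ge B\sqrt\rho/32\quad\text{for every }h\ge0\text{ and every minimizer }\hat f^b_h.$$

The statement holds for all $h$ at once, so validating $h$ does not help. When $\rho$ is of order $n^{-1/2}$, PGB and the decision loss incur $\Omega(n^{-1/4})$ on an instance where PGC incurs $O(n^{-1/3})$.

## 5 Conclusion

Under the assumptions of Gupta and Huang, the minimax excess regret is of order $B(L\mathfrak R^n)^{2/3}$, and central differencing attains it. Smoothing therefore has a statistical benefit as well as a computational one. The same loss is optimal for VC classes of finite mean diameter, and is within a factor $\log^{8/5}n$ of optimal under root-$m$ complexity. We do not know whether a logarithmic factor is necessary in the last case.

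# Appendix

## A Results Used

Besides symmetrization and textbook concentration inequalities, we use the following facts. Here $\sigma$ is a vector of independent signs and $G$ is a standard Gaussian vector.

- **Vector contraction [19].** If $\psi_1,\dots,\psi_m:\mathbb R^d\to\mathbb R$ are $\Lambda$-Lipschitz, then $\mathbb E\sup_f\frac1m\sum_i\sigma_i\psi_i(f(x_i))\le\sqrt2\,\Lambda\,\hat{\mathfrak R}(\mathcal F;x_{1:m})$.
- **Massart's lemma.** For finite $A\subset\mathbb R^n$, $\mathbb E\max_{a\in A}|\sigma^\top a|\le\max_{a\in A}\|a\|\sqrt{2\log(2|A|)}$.
- **Bernoulli theorem [20].** If $b=\mathbb E\sup_{t\in T}\sigma^\top t<\infty$, then $T\subseteq T_1+T_2$ with $\sup_{T_1}\|t\|_1\lesssim b$ and $\mathbb E\sup_{T_2}G^\top t\lesssim b$.
- **Sudakov's inequality.** A set $T$ can be covered by $\exp(C(\mathbb E\sup_TG^\top t)^2/\alpha^2)$ Euclidean balls of radius $\alpha$.
- **Sauer's lemma.** A class of VC dimension at most $\nu$ has at most $(ek/\nu)^\nu$ traces on $k\ge\nu$ points.
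- **Affine families [21].** If $u$ ranges over a translate of a $\nu$-dimensional space of functions, the sets $\{u\le0\}$ have VC dimension at most $\nu$.

## B Omitted Proofs

### B.1 Proof of Lemma 2.2

By (1), $|\phi|\le B$. Also by (1), $\phi(t',y)-\phi(t'',y)$ is an average of $y^\top(\hat\pi(t'+uhy)-\hat\pi(t''+uhy))$ over values $|u|\le1$. It is thus at most $\omega_{h+r}(t)$ in absolute value.

For any shift $a$, optimality gives
$$(t'-t'')^\top\hat\pi(t'+a)\le V(t'+a)-V(t''+a)\le(t'-t'')^\top\hat\pi(t''+a).$$
Using $a=hy$ and $a=-hy$,
$$\hat\ell^c_h(t',y)-\hat\ell^c_h(t'',y)\le\frac{(t'-t'')^\top(\hat\pi(t''+hy)-\hat\pi(t'-hy))}{2h}\le\frac{\|t'-t''\|\,\omega_{h+r}(t)}{2h}.$$
For $\hat\ell^b_h$, use $a=0$ and $a=-hy$, with denominator $h$. Exchanging $t'$ and $t''$ bounds the absolute values. The global constants follow from $\omega\le2B$. ∎

### B.2 Proof of Lemma 3.2

Condition on $Y=y$. We may assume $y\ne0$, since otherwise all the losses vanish. Put $\bar y=y/\|y\|$ and $a=h\|y\|\le h$. Write $t=v+s\bar y$ with $v\perp\bar y$, and let $g_v(s)=g(v+s\bar y)$ and $m_v=\int g_v$. Then $\int m_v\,dv=1$.

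Integrating $g_v(s)\ge g_v(s_0)e^{-L|s-s_0|}$ over $s$ gives $m_v\ge2g_v(s_0)/L$. Hence
$$\sup g_v\le Lm_v/2,\qquad \mathrm{Lip}(g_v)\le L\sup g_v\le L^2m_v/2. \tag{2}$$

The function $s\mapsto\ell(v+s\bar y,y)$ is nonincreasing and bounded by $B$. Outside a countable set, it therefore equals a constant plus $\int\mathbf 1\{s<c\}\,\mu_v(dc)$, where $\mu_v$ is a positive measure of mass at most $2B$. Applying (1) to each step gives, for almost every $s$,
$$(\hat\ell^c_h-\ell)(v+s\bar y,y)=\int k(s-c)\,\mu_v(dc),\qquad k(x)=\tfrac12\operatorname{sgn}(x)(1-|x|/a)_+ .$$
Since $k$ is odd, (2) yields
$$\Big|\int k(s-c)g_v(s)\,ds\Big|\le\mathrm{Lip}(g_v)\int|xk(x)|\,dx\le\frac{L^2m_v}2\cdot\frac{a^2}6.$$
Integrating over $c$, $v$ and $y$ gives $BL^2h^2/6$.

For PGB the kernel is $(1-x/a)_+\mathbf 1\{x\ge0\}$, which has integral $a/2$. The first bound in (2) then gives $2B\cdot\frac L2\cdot\frac h2$. ∎

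### B.3 Proof of Lemma 3.3

Let $V_s(t)=\mathbb EV(t+\sqrt s\,G)$, with $G$ standard Gaussian in $\mathbb R^d$. We first show that, for every $t$,
$$\omega_r(t)\le\frac{26}r\big(V(t)-V_{r^2}(t)\big). \tag{3}$$
Let $z_0=\hat\pi(t)$. Let $z$ be optimal for $t+u$, where $\|u\|\le r$, and put $\delta=z-z_0$. Optimality of $z$ gives $t^\top\delta\le-u^\top\delta\le r\|\delta\|$. Since $z_0$ and $z$ are both feasible,
$$V(t+rG)\le(t+rG)^\top z_0+r\min\{0,\|\delta\|+G^\top\delta\}.$$
Take expectations and use $\mathbb E(G_1-1)_+=0.083\ldots>1/13$. This gives $V_{r^2}(t)\le V(t)-r\|\delta\|/13$. The triangle inequality through $z_0$ proves (3).

Now condition on $Y$. For $s>0$, the function $V_s$ is smooth, has bounded second derivatives, and satisfies $\|\nabla V_s\|\le B$ and $\partial_sV_s=\frac12\Delta V_s$. The density $g$ is locally Lipschitz with $\|\nabla g\|\le Lg$, so $g\in W^{1,1}$. Integration by parts gives
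$$\frac d{ds}\int(V-V_s)g=-\frac12\int g\,\Delta V_s=\frac12\int\nabla V_s^\top\nabla g\le\frac{BL}2.$$
Since $V_s\to V$ uniformly as $s\to0$, we get $\int(V-V_{r^2})g\le BLr^2/2$. Combine this with (3) and average over $Y$. ∎

### B.4 Proof of Theorem 3.5

Let $X_{n+1},\dots,X_{2n}$ be a second, independent sample. All covers refer to $X_{1:2n}$. We may assume the entropies in the bound are finite.

**Step 1: empirical instability.** For $s\in(0,1]$, let $A(s)=\sup_f\frac1n\sum_{i\le n}\omega_{3s}(f(X_i))$. We claim that
$$\mathbb EA(s)\lesssim s+H(s)/n. \tag{4}$$
By Lemma 3.3 and Jensen's inequality, $\mathbb EA(s)\le130s+\mathbb E\Phi$, where
$$\Phi=\sup_f\frac1n\sum_{i\le n}\big[\omega_{3s}(f(X_i))-2\omega_{5s}(f(X_{n+i}))\big].$$
Swap $X_i$ and $X_{n+i}$ whenever an independent sign $\sigma_i$ equals $-1$. This preserves the law of $\Phi$.

Condition on the unswapped points and fix a minimal $s$-cover. If $v$ approximates $f$, then $\omega_{3s}(f(X_i))\le\omega_{4s}(v_i)\le\omega_{5s}(f(X_i))$ for all but $ns^2$ indices. Put $a_i=\omega_{4s}(v_i)$ and $b_i=\omega_{4s}(v_{n+i})$, both in $[0,2]$. The swapped value of $\Phi$ is at most
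$$4s^2+\max_v\frac1n\sum_{i\le n}\xi_i(v),\qquad \xi_i(v)=-\tfrac12(a_i+b_i)+\tfrac32\sigma_i(a_i-b_i).$$
Since $(a_i-b_i)^2\le2(a_i+b_i)$, for $\lambda=2/9$ we have
$$\mathbb E_\sigma e^{\lambda\xi_i(v)}\le\exp\big((-\tfrac\lambda2+\tfrac94\lambda^2)(a_i+b_i)\big)=1.$$
Thus $\mathbb E_\sigma\max_v\sum_i\xi_i(v)\le\frac92\log N(s)$, which proves (4).

**Step 2: chaining.** By symmetrization, it suffices to bound $\mathbb E\sup_f|\frac1n\sum_{i\le n}\sigma_i\phi(f(X_i),Y_i)|$. Let $v^k=v^k(f)$ approximate $f$ in a minimal $r_k$-cover. Write
$$\phi(f(X_i),Y_i)=\phi(v_i^0,Y_i)+\sum_{k=1}^M\delta_i^k+\big[\phi(f(X_i),Y_i)-\phi(v^M_i,Y_i)\big],$$
where $\delta^k_i=\phi(v^k_i,Y_i)-\phi(v^{k-1}_i,Y_i)$.

By Massart's lemma, the first term contributes $\lesssim\sqrt{H(1)/n}$, which is at most the summand for $k=0$. By Lemma 2.2, the last term contributes at most $2r_M/h+2r_M^2\lesssim r_M/h$.

Fix $k\ge1$. For all but $5nr_k^2$ indices, $v^k_i$ and $v^{k-1}_i$ are within $2r_k$ of $f(X_i)$ and within $3r_k$ of each other. At those indices Lemma 2.2 gives $|\delta^k_i|\le3(r_k/s_k)\,\omega_{3s_k}(f(X_i))$. At the others, $|\delta_i^k|\le2$. So, uniformly in $f$,
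$$\frac1n\sum_{i\le n}(\delta^k_i)^2\le18(r_k/s_k)^2A(s_k)+20r_k^2.$$
Given the data, $\delta^k$ takes at most $N(r_k)^2$ values. Apply Massart's lemma conditionally, then Cauchy–Schwarz and (4). Level $k$ contributes at most a constant times
$$\sqrt{\Big[\frac{r_k^2}{s_k^2}\Big(s_k+\frac{H(s_k)}n\Big)+r_k^2\Big]\frac{H(r_k)}n}.$$
The term $r_k^2$ is absorbed because $s_k\le1$. Summing over $k$ finishes the proof. ∎

### B.5 Proof of Lemma 3.8

**Part a).** Fix $x_{1:2n}$ and let $\bar\kappa=\max_i\kappa(x_i)$. For $\alpha>0$, to be chosen below, let $m=\max\{1,\lceil\bar\kappa^2/\alpha^2\rceil\}$.

*A finite dictionary.* For $I\in[2n]^m$, consider $T_I=\{(f(x_{I_k}))_{k\le m}:f\in\mathcal F\}\subseteq\mathbb R^{dm}$. Assumption 3.6 gives $\mathbb E\sup_{T_I}\sigma^\top t\le\alpha m$. Decompose $T_I\subseteq T_1+T_2$ by the Bernoulli theorem. By Sudakov's inequality, $e^{Cm}$ balls of radius $\alpha\sqrt m$ cover $T_2$.

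Assign each $f$ to a ball containing its $T_2$ component. This splits $\mathcal F$ into at most $e^{Cm}$ cells, and any two members of a cell satisfy
$$\frac1m\sum_k\|f(x_{I_k})-f'(x_{I_k})\|\le\frac2m\sup_{T_1}\|t\|_1+2\alpha\le C_0\alpha.$$
Let $\mathcal G$ contain one representative of each cell, for every $I$. Then $\log|\mathcal G|\lesssim m\log n$.

*Approximation under any weighting.* Fix $f\in\mathcal F$ and a distribution $p$ on $[2n]$. Draw $I\sim p^m$. By symmetrization and vector contraction,
$$\mathbb E\sup_{f'}\Big[\sum_ip_i\|f'(x_i)-f(x_i)\|-\frac1m\sum_k\|f'(x_{I_k})-f(x_{I_k})\|\Big]\le2\sqrt2\,\alpha.$$
Choose $I$ for which the supremum is at most $3\alpha$. The representative $f'\in\mathcal G$ of the cell containing $f$ then satisfies $\sum_ip_i\|f'(x_i)-f(x_i)\|\le C_1\alpha$, where $C_1=C_0+3$.

*Majority.* By the minimax theorem for finite games, some distribution on $\mathcal G$ has $\mathbb E\|f'(x_i)-f(x_i)\|\le C_1\alpha$ for all $i$ simultaneously. At each $i$, the distance exceeds $4C_1\alpha$ with probability at most $1/4$.

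Take $J=\lceil8\log(4n)\rceil$ independent draws. By Hoeffding's inequality and a union bound, there is a $J$-tuple such that, at every $i$, more than half of its entries are within $4C_1\alpha$ of $f(x_i)$. Assign this tuple to $f$.

Any two strict majorities intersect. So two functions assigned the same tuple are within $8C_1\alpha$ at every $x_i$. Taking $\alpha=r/(8C_1)$ gives
$$\log N(r)\le J\log|\mathcal G|\lesssim(1+\bar\kappa^2/r^2)\log^2n.$$
Finally, $\mathbb E\bar\kappa^2\le2K^2$ and $K\ge1\ge r$.

**Part b).** Fix $x_{1:2n}$ and $f_0\in\mathcal F$. Let $D_i=\sup_{f,f'}\|f(x_i)-f'(x_i)\|$, and let $\bar D$ be the average of the $D_i$. Suppose $Q\ge2$ functions are pairwise more than $\alpha$ apart in the pseudometric $\frac1{2n}\sum_i\|f(x_i)-f'(x_i)\|$. In particular, $\alpha<\bar D$.

Draw $i$ with probability proportional to $D_i$, a standard Gaussian vector $\beta$, and $\tau$ uniform on $[-4D_i,4D_i]$. Consider the test $\beta^\top f(x_i)\le\beta^\top f_0(x_i)+\tau$.

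Fix two of the functions and condition on $i$. Let $a=f(x_i)-f_0(x_i)$ and $a'=f'(x_i)-f_0(x_i)$. By Chebyshev's inequality, both $|\beta^\top a|$ and $|\beta^\top a'|$ are at most $4D_i$ outside an event of probability at most $1/8$. By Cauchy–Schwarz, the test distinguishes $f$ from $f'$ with probability at least
$$\frac{\|a-a'\|}{8D_i}\Big(\sqrt{2/\pi}-\sqrt{1/8}\Big)\ge\frac{\|a-a'\|}{20D_i}.$$
Averaging over $i$, this probability is at least $q=\alpha/(20\bar D)$.

By a union bound, some $k=\lceil2\log Q/q\rceil$ tests distinguish all pairs. Put $u=(\log Q)/\nu$. If $u\ge1$, Sauer's lemma gives $u\le\log(3eu/q)\le\log(3e/q)+u/2$. In either case, $\log Q\lesssim\nu\log(e+\bar D/\alpha)$.

Take a maximal separated set with $\alpha=r^3/2$. By Markov's inequality, it $r$-approximates every $f$. Jensen's inequality and $\mathbb E\bar D\le D$ complete the proof. ∎

### B.6 Proof of Theorem 3.9

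Normalize $B=L=1$, which multiplies $\mathfrak R^n$, $K$ and $D$ by $L$. Excess regret is at most $2$, so we may assume $\varepsilon\le1$.

Let $\phi=\hat\ell^c_h$. For any $f\in\mathcal F$, Lemma 3.2 and empirical optimality give
$$P\ell_{\hat f^c_h}-P\ell_f\le\frac{h^2}3+\sup_{f'}(P-P_n)\phi_{f'}+(P_n-P)\phi_f. \tag{5}$$
Let $\Gamma$ be the expected supremum in (5). The last term has mean zero, so
$$\mathbb E[\mathrm{ERegret}(\hat f_h^c)]\le\varepsilon/3+\Gamma.$$
Changing one observation changes the right side of (5) by at most $4/n$. The high-probability claim thus follows from McDiarmid's inequality, with $f$ chosen $\varepsilon$-optimal. It remains to show that $\Gamma\lesssim\varepsilon$.

**Case i).** Symmetrization and vector contraction give $\Gamma\le2\sqrt2\,\rho/h=2\sqrt2\,\varepsilon$.

**Case ii).** Let $\lambda=K\log^2n/\sqrt n\le1$, and consider any $h\in[\lambda^{2/3},1]$. By Lemma 3.8 a),
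$$H(s_k)/n\lesssim\lambda^2/s_k^2\le h^3/s_k^2\le s_k.$$
Each summand in Theorem 3.5 is therefore at most a constant times
$$\frac{r_k}{\sqrt{s_k}}\cdot\frac{K\log n}{r_k\sqrt n}\le\frac{K\log n}{\sqrt{nh}}.$$
Take $M=\lceil\log_2n\rceil$. Then $r_M/h\lesssim\lambda^2/h\le\lambda/\sqrt h$, so $\Gamma\lesssim\lambda/\sqrt h$. At $h=\lambda^{2/5}$ this equals $\varepsilon$.

**Case iii).** Consider any $h\in[\varepsilon,1]$. By Lemma 3.8 b), $H(s_k)/n\le H(r_k)/n\lesssim(1+k)\varepsilon^2$. Letting $M\to\infty$ in Theorem 3.5,
$$\Gamma\lesssim\sum_{k\ge0}\Big(\varepsilon\sqrt{(1+k)r_k}+(1+k)\frac{r_k\varepsilon^2}h\Big)\lesssim\varepsilon .$$

The bounds on $\Gamma$ in cases ii) and iii) also hold for PGB, for which $h$ replaces $h^2/3$ in (5). Choosing $h=\lambda^{2/3}$ and $h=\varepsilon$, respectively, proves the PGB claims made after the theorem. ∎

### B.7 Proof of Theorem 4.1

We use the following form of Assouad's argument.

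**Lemma B.1 (Hypercube Bound).** Let $X=(U,J)$, with $J$ uniform on $[m]$ and independent of $U$. For $\theta\in\{\pm1\}^m$, let $S\in\{\pm1\}$ satisfy $\mathbb E_\theta[S\mid X]=\theta_J\eta(U)$. Suppose $|\eta|\le\frac12$ and $12n\,\mathbb E\eta(U)^2\le m$. If $\hat b$ is a $[-1,1]$-valued function built from $n$ copies of $(X,S)$, then for some $\theta$ a fresh copy satisfies
$$\mathbb E_\theta[S\,\hat b(X)]\ge-\tfrac12\mathbb E|\eta(U)|.$$

*Proof.* Let $a=\mathbb E|\eta(U)|$ and $\hat a_j=\mathbb E_U[\eta(U)\hat b(U,j)]\in[-a,a]$. The left side equals $\frac1m\sum_j\theta_j\mathbb E_\theta\hat a_j$.

If two sign vectors differ in one coordinate, their single-observation laws satisfy
$$\mathrm{KL}\le\chi^2=\frac1m\mathbb E\frac{4\eta^2}{1-\eta^2}\le\frac4{9n}.$$
By Pinsker's inequality, their sample laws are within $1/2$ in total variation. Pairing vectors that differ in coordinate $j$ shows that the average of $\theta_j\mathbb E_\theta\hat a_j$ over $\theta$ is at least $-a/2$. Now average over $j$. ∎

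By rescaling, it suffices to build instances for any convenient constants $B$ and $L$. The products $L\mathfrak R^n$, $LK$ and $LD$ are invariant.

**First construction: local reflections.** Let $\mathcal Z=\{\pm1\}$ and $Y=S$. Let $U$ have density $p(u)=\frac12e^{-|u|}$. For $w,\gamma\in(0,1]$, set
$$\eta(u)=\gamma\operatorname{sgn}(u)\big(\min\{|u|,w-|u|\}\big)_+,\qquad f_\theta(u,j)=\begin{cases}\theta_ju,&|u|\le w,\\ u,&|u|>w.\end{cases}$$
Let $\mathcal F=\{f_\theta:\theta\in\{\pm1\}^m\}$.

Because $\eta$ is odd, $Y$ is uniform. Under parameter $\theta$, the density of $f_{\theta'}(X)$ given $Y=y$ is
$$p(t)\big(1+y\,\eta(t)\,\theta^\top\theta'/m\big).$$
Since $\eta$ is $1$-Lipschitz and $|\eta|\le\frac12$, Assumption 3.1 holds with $L=3$.

Under $\theta$, the predictor $f_\theta$ has cost $-\mathbb E|\eta|$. Also, $\mathbb E|\eta|\ge\gamma w^2/(4e)$ and $\mathbb E\eta^2\le\gamma^2w^3/12$. By Lemma B.1, every learner has worst-case excess regret at least
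$$\gamma w^2/(8e)\qquad\text{whenever }n\gamma^2w^3\le m. \tag{6}$$

Optimizing each sign $\theta_j$ separately gives
$$\mathfrak R^n(\mathcal F)=\frac1n\sum_j\mathbb E\Big|\sum_i\sigma_iU_i\mathbf 1\{|U_i|\le w,J_i=j\}\Big|\le\sqrt{\frac{mw^3}{3n}}.$$
Similarly, take $k$ fixed points, $k_j$ of which have second coordinate $j$. Their empirical complexity is at most $\frac wk\sum_j\sqrt{k_j}\le w\sqrt{m/k}$. So we may take $\kappa\equiv w\sqrt m$.

*Part i).* Take $\gamma=1$, $m=\lfloor n\rho/2\rfloor\ge n\rho/4$ and $w=(m/n)^{1/3}$. Then $L\mathfrak R^n\le\sqrt3\,m/n\le\rho$, and (6) is $\gtrsim\rho^{2/3}$.

*Part ii).* Take $\gamma=1$, $w=((LK)^2/(18n))^{1/5}$ and $m=\lceil nw^3\rceil$. Since $n\ge16$ and $LK\ge1$, we have $nw^3\ge\frac12$, so $m\le2nw^3$. Thus $L\kappa\le\sqrt{18nw^5}=LK$, and (6) is $\gtrsim(LK/\sqrt n)^{4/5}$.

*Part iii), when $6\le LD<3840$.* Take $m=\min\{\nu,n\}$, $w=1$ and $\gamma=\sqrt{m/n}$. The class has $2^m$ members, so its VC dimension is at most $\nu$. Its pointwise diameter is at most $2=6/L$. Now (6) gives the claim, because $\log(e+LD)$ is bounded.

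**Second construction: points above a parabola.** This handles part iii) when $LD\ge3840$. Take $L=1$, and let $k\ge1$ be the largest integer with $240\cdot16^k\le D$. Then $k\gtrsim\log(e+D)$.

Put $Q=k2^k$ and fix a bijection $\iota:\{\pm1\}^k\to[2^k]$. For $j\in[k]$ and $b\in\{\pm1\}^k$, let
$$a(j,b)=\frac{(j-1)2^k+\iota(b)}Q,\qquad z(j,b)=\big(a(j,b),\,a(j,b)^2,\,-b_j\big).$$
Let $\mathcal Z\subset\mathbb R^3$ consist of these $Q$ points, so that $B=\sqrt3$.

Let $J=(l,j)$ be uniform on $[\nu]\times[k]$, and set $m=\nu k$. Let $U\in\mathbb R^3$ have density proportional to $e^{-\|u\|}$. Take $Y=(0,0,S)$ and $\eta\equiv\gamma=\frac14\min\{1,\sqrt{m/n}\}$. For $\theta\in\{\pm1\}^{\nu\times k}$ with rows $\theta_l$, define
$$f_\theta(u,l,j)=120Q^2\big(-2a(j,\theta_l),\,1,\,0\big)+u.$$

The assumptions hold for the following reasons.

- $U$ is independent of $(J,Y)$. Each conditional density is therefore a mixture of translates of the density of $U$, and its logarithm is $1$-Lipschitz.
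- The pointwise diameter is at most $240Q^2\le240\cdot16^k\le D$.
- $f_\theta$ is affine in the $\nu$ numbers $\iota(\theta_l)$, so the VC dimension is at most $\nu$.

Write $a^*=a(j,\theta_l)$. The predicted cost of a point $z\in\mathcal Z$ with first coordinate $a$ is
$$120Q^2\big((a-a^*)^2-(a^*)^2\big)+U^\top z.$$
Distinct values of $a$ differ by at least $1/Q$. Since $120>2\sqrt3\cdot30$, the plug-in decision is $z(j,\theta_l)$ whenever $\|U\|\le30$. This event has probability at least $0.9$, because $\mathbb E\|U\|=3$.

Under $\theta$, the cost of $f_\theta$ is thus at most $-0.9\gamma+0.1\gamma=-0.8\gamma$. Apply Lemma B.1 to the third coordinate of the learner's policy. For some $\theta$, the learner's cost is at least $-0.5\gamma$. Its excess regret is at least $0.3\gamma$, as required. ∎

### B.8 Proof of Theorem 4.2

By rescaling, take $B=1$ and $L=2$. Let $\mathcal Z=\{\pm1\}$, $w=\sqrt\rho/2\le\frac12$ and $m=10n^2$. Let $X=(U,U',J)$ have independent coordinates, where $U$ and $U'$ have density $p(u)=\frac12e^{-|u|}$ and $J$ is uniform on $[m]$. Let $Y\in\{\pm1\}$ satisfy
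$$\mathbb E[Y\mid X]=\eta(U),\qquad \eta(u)=\tfrac w8\max\{-1,\min\{u,1\}\}.$$
The class consists of $f_0(X)=U$ and, for $\theta\in\{\pm1\}^m$,
$$f_\theta(X)=\begin{cases}2\theta_JU',&|U'|\le w,\\2U',&|U'|>w.\end{cases}$$

**Assumptions and regret.** Given $Y=y$, the prediction $f_0(X)$ has density $p(t)(1+y\eta(t))$. Each $f_\theta(X)$ is independent of $Y$ and has density $\frac12p(t/2)$. So Assumption 3.1 holds with $L=2$. Moreover,
$$\mathfrak R^n(\mathcal F)\le\sqrt{2/n}+2\sqrt{2/n}+2\,\mathbb E\big[|U'|\mathbf 1\{|U'|\le w\}\big]\le3\sqrt{2/n}+w^2.$$
Hence $L\mathfrak R^n(\mathcal F)\le\rho$ when $C\ge17$.

Every $f_\theta$ has cost $0$, while $f_0$ has cost $-\frac w8(1-1/e)$. Each $f_\theta$ therefore has excess regret at least $w/16=\sqrt\rho/32$. It suffices to show that, with probability at least $1/2$, $f_0$ is not an empirical minimizer for any $h\ge0$.

**Comparing empirical losses.** Here $V(t)=-|t|$. For $y=\pm1$ and $t\neq0$,
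$$\hat\ell^b_h(t,y)=1-\frac2h\int_0^h\mathbf 1\{ty>u\}\,du,\qquad \ell(t,y)=1-2\cdot\mathbf 1\{ty>0\}.$$
Define i.i.d. variables $S_i=2|U_i'|$ if $|U_i'|\le w$, and $S_i=2Y_iU'_i$ otherwise. With probability at least $19/20$, the $J_i$ are distinct. In that case some $\theta$ has $Y_if_\theta(X_i)=S_i$ for all $i$.

For $u\ge0$, let $\Delta_n(u)=P_n(S>u)-P_n(YU>u)$ and $\Delta=\mathbb E\Delta_n$. This $f_\theta$ strictly beats $f_0$ at $h>0$ if $\int_0^h\Delta_n>0$, and at $h=0$ if $\Delta_n(0)>0$.

Direct calculation gives
$$P(S>u)=\tfrac12e^{-u/2}+\tfrac12(e^{-u/2}-e^{-w})_+,\qquad P(YU>u)\le\tfrac12(1+\tfrac w8)e^{-u}.$$
We have $e^{-u/2}-e^{-u}\ge ue^{-u}/2$ for all $u\ge0$, and $e^{-u/2}-e^{-w}\ge w/4$ for $u\le w$. Treating $u\le w$ and $u>w$ separately yields $\Delta(u)\ge we^{-u}/16$. Therefore
$$\Delta(0)\ge\frac w{16},\qquad \int_0^h\Delta\ge\frac w{32}\min\{h,1\}.$$

Let $\xi=\sup_u|\Delta_n-\Delta|+\int_0^\infty|\Delta_n-\Delta|$. Then $|\int_0^h(\Delta_n-\Delta)|\le\xi\min\{h,1\}$ for every $h>0$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the mean of the supremum by $O(n^{-1/2})$. A variance bound gives $\mathbb E|\Delta_n(u)-\Delta(u)|\lesssim e^{-u/4}/\sqrt n$. Thus $\mathbb E\xi\lesssim n^{-1/2}$.

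Since $w\ge\rho/2\ge C/(2\sqrt n)$, Markov's inequality gives $\xi<w/32$ with probability at least $3/4$, once $C$ is large enough. With probability at least $1/2$, this holds and the $J_i$ are distinct. On that event, $f_0$ is strictly beaten for every $h\ge0$. ∎
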